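# Nonparametric Discrimination: Dependence on the Metric

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ in $\mathbb R^p$ comes from one of two distributions $F$ and $G$, and we have to say which. When the densities $f$ and $g$ are known, the likelihood ratio procedure $L(c)$ chooses $F$ if $f(Z)>cg(Z)$. Suppose we have only samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Fix and Hodges [1] proposed counting the numbers $M$ of $X$'s and $N$ of $Y$'s among the $k$ sample points nearest to $Z$, and choosing $F$ if

$$M/m>c\,N/n. \tag{1}$$

They proved consistency with $L(c)$ under a continuity hypothesis, and they left the choice of metric to the user. We ask how far the hypothesis can be weakened while this freedom is kept. There are three cases, according to what is known about the metric:

(i) it is Euclidean;

(ii) it is known only to induce the usual topology;

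(iii) it lies between $|x-y|$ and a prescribed function $\omega(|x-y|)$.

Case (i) was settled by Stone [2]: no continuity is needed.

In case (ii), continuity almost everywhere is the classical sufficient condition [3], [4], and it cannot simply be dropped. Differentiation of measures can fail in metric spaces [5], [6], and can even fail uniformly [7]. Such examples defeat the nearest neighbor rule [4], [8]. Pestov [9] has characterized the complete separable metric spaces in which the rule is consistent for all distributions. He also gives a metric on the line, uniformly equivalent to the usual one, under which no choice of $k$ is universally consistent.

In all these examples the distribution is manufactured to suit the metric. They do not tell us which given pairs $F,G$ are at risk, or what the rule may then converge to. We answer both questions for distributions without atoms. The possible limits of the nearest neighbor estimate of $f/(f+g)$ are exactly the measurable functions lying between its lower and upper essential envelopes. Consistency of this estimate under every such metric therefore *requires* the ratio to have a version that is continuous almost everywhere.

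Case (iii) is the main subject of the paper, and we know of no earlier treatment beyond the bi-Lipschitz case. We settle it on the unit interval, for concave $\omega$ and distributions with Lebesgue densities. As in [1], the sample sizes are comparable, $k\to\infty$, and $k/(m+n)\to0$.

* If $\omega(t)/(t\log(1/t))\to\infty$ as $t\to0$, there are a metric and two bounded, mutually singular densities for which **both probabilities of error tend to one, for every choice of $k$**.
* Otherwise, each metric in the class admits a choice of $k$ that is consistent for all pairs of densities.
* Every choice of $k$ has this property, for every metric in the class, if and only if $\omega(t)/t$ is bounded.

Section 2 reduces the problem to one about averages. Case (ii) is treated in Section 3. The examples for case (iii) are constructed in Section 4, and Section 5 shows that the conditions they place on $\omega$ cannot be weakened. We have not determined the threshold in case (iii) for $p>1$.

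## 2. The notion of a neighborhood of given probability

Put $\mu=(F+G)/2$, $\eta=dF/d(F+G)$ and $\tau=c/(1+c)$, and let

$$\hat\eta(z)=\frac{M/m}{M/m+N/n}.$$

Then $L(c)$ chooses $F$ when $\eta>\tau$, and rule (1) does so when $\hat\eta>\tau$. Whenever $m,n\to\infty$, we suppose that $m/n$ and $n/m$ stay below a constant $\kappa$.

**Definition 1.** The function $k(m,n)$ is *admissible* if $k\to\infty$ and $k/(m+n)\to0$. The estimate is *consistent* if $\hat\eta(Z)-\eta(Z)\to0$ in probability when $Z$ has distribution $\mu$.

If the estimate is consistent and $\mu\{\eta=\tau\}=0$, then (1) agrees with $L(c)$ with probability tending to one, whether $Z$ comes from $F$ or from $G$. This is the consistency of [1].

**Definition 2.** A metric $\rho$ is *compatible* if it induces the usual topology. Its closed and open balls are written $B(z,r)$ and $B^\circ(z,r)$.

Ties in distance are broken at random. Each sample point $y$ carries an independent uniform mark $\xi\in[0,1]$, and the pairs $(\rho(z,y),\xi)$ are ordered lexicographically. Let $\lambda$ be Lebesgue measure. Let $K_\alpha(z)$ be an initial segment of $\mathbb R^p\times[0,1]$ in this order with $(\mu\times\lambda)$-measure $\alpha$, and let $A(z,\alpha)$ be the mean of $\eta$ over it. Neighborhoods of fixed probability are a familiar device; see [10], [11].

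**Lemma 1.** *For every $z$ and every $1\le k<m+n$, there is a number $\alpha=\alpha(z)$ such that*

$$\frac{k}{2\max(m,n)}\le\alpha\le\frac{k}{2\min(m,n)},\qquad E\,|\hat\eta(z)-A(z,\alpha)|\le\frac{4\kappa}{\sqrt k}.$$

**Proof.** Write $A=A(z,\alpha)$. The numbers $M'$ and $N'$ of $X$'s and $Y$'s in $K_\alpha(z)$ are independent binomial variables with means $2\alpha mA$ and $2\alpha n(1-A)$. The sum of the means is continuous in $\alpha$. Choose $\alpha$ so that it equals $k$; the bounds on $\alpha$ follow.

The $k$ nearest points also form an initial segment, so $|M-M'|+|N-N'|=|M'+N'-k|$. The variances of $M'$, $N'$ and $M'+N'$ are at most $k$. Hence $E|M-EM'|$ and $E|N-EN'|$ are at most $2\sqrt k$.

Put $u=M/(2\alpha m)$ and $v=N/(2\alpha n)$. Both denominators are at least $k/\kappa$, and

$$\hat\eta-A=(1-\hat\eta)(u-A)-\hat\eta\,\bigl(v-(1-A)\bigr).$$

Taking absolute values and expectations completes the proof. ∎

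## 3. Consistency for an arbitrary metric

For $z$ in the support of $\mu$, let $\eta_*(z)$ and $\eta^*(z)$ be the limits of the $\mu$-essential infimum and supremum of $\eta$ over Euclidean balls shrinking to $z$. These envelopes are respectively lower and upper semicontinuous on the support. Using a countable base of balls, we see that $\eta_*\le\eta\le\eta^*$ almost everywhere.

Under a compatible metric, $K_\alpha(z)$ eventually lies over any given neighborhood of $z$. Therefore

$$\eta_*(z)\le\liminf_{\alpha\to0}A(z,\alpha)\le\limsup_{\alpha\to0}A(z,\alpha)\le\eta^*(z). \tag{2}$$

One might expect symmetry and the triangle inequality to restrict the limit further. They do not.

**Theorem 2.** *Let $F$ and $G$ be distributions on $\mathbb R^p$ without atoms, and let $\varphi$ be a Borel function. The following are equivalent.*

(a) *$\eta_*\le\varphi\le\eta^*$ holds $\mu$-almost everywhere.*

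(b) *For some compatible metric and some admissible $k$, $\hat\eta(Z)-\varphi(Z)\to0$ in probability.*

*Given* (a) *and $\varepsilon>0$, the metric can be chosen uniformly equivalent to $|x-y|$, equal to it whenever $|x-y|\ge\varepsilon$, and such that $A(z,\alpha)\to\varphi(z)$ as $\alpha\to0$ for almost every $z$. At each such $z$, $\hat\eta(z)\to\varphi(z)$ in probability for every admissible $k$.*

**Proof.** That (b) implies (a) follows from (2) and Lemma 1.

For the converse, the idea is to attach to each small cell a "hub" on which the mean of $\eta$ is close to $\varphi$. We then cut the cell into pieces that are much lighter than the hub, and nearer to it than to one another. Placing a heavy object near many light ones is the mechanism of the examples of Davies and Preiss [5], [6]. Here the hubs must be found inside the given measure, and they must dominate at every small radius.

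*Construction.* Let $S$ be a Borel subset of the support, of full measure, on which (a) holds. Put $a_j=(\varepsilon/2)(2/3)^j$, $H_{-1}=H_0=\emptyset$ and $h_0=1$. Stage $j\ge1$ will produce a Lipschitz map $\Phi_j$ into the unit ball of a finite-dimensional $\ell^1$ space, a compact set $H_j$, and a number $h_j>0$.

First choose $0<\delta_j\le a_{j+1}$ so that

$$|x-y|\le\delta_j\quad\Longrightarrow\quad a_i\|\Phi_i(x)-\Phi_i(y)\|_1\le a_{j+1}\quad\text{for all } i<j. \tag{3}$$

Put $\gamma_j=2^{-j}h_{j-1}$. Since $\mu$ is inner regular and has no atoms, we can find finitely many disjoint nonempty compact subsets of $S\setminus(H_{j-2}\cup H_{j-1})$, the *cells* of stage $j$, such that:

* each cell has diameter at most $\delta_j/2$ and measure at most $\gamma_j$, and $\varphi$ oscillates by at most $2^{-j}$ on it;
* the set $J_j$ of points outside these cells and outside $H_{j-2}\cup H_{j-1}$ has measure at most $\gamma_j$.

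Give each cell $C$ its own coordinate vector $e_C$. Using Lipschitz cutoff functions with disjoint supports, define $\Phi_j$ to equal $e_C$ on a neighborhood of $C$ and to vanish on $H_{j-2}\cup H_{j-1}$.

Next pick $x_C\in C$, and a Euclidean ball $O$ about $x_C$ of radius at most $\delta_j/2$ on which $\Phi_j=e_C$. We claim that $O$ contains compact sets of arbitrarily small positive measure on which the mean of $\eta$ is within $2^{-j}$ of $\varphi(x_C)$. This is clear if $|\eta-\varphi(x_C)|<2^{-j}$ on a subset of $O$ of positive measure. Otherwise (a) shows that both $\{\eta\le\varphi(x_C)-2^{-j}\}$ and $\{\eta\ge\varphi(x_C)+2^{-j}\}$ have positive measure in $O$. We then mix small subsets of the two in the right proportion and approximate from inside by a compact set.

Choose such a set $H(C)$ for each cell, so small that their union $H_j$ has measure at most $2^{-j-2}$. Let $h_j=\min_C\mu(H(C))$. This completes stage $j$.

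Now put

$$\rho(x,y)=\max\Bigl\{|x-y|,\ \sup_j a_j\|\Phi_j(x)-\Phi_j(y)\|_1\Bigr\}.$$

The supremum is less than $\varepsilon$. It tends to zero uniformly with $|x-y|$, because $a_j\to0$ and each $\Phi_j$ is Lipschitz. So $\rho$ is a metric related to $|x-y|$ as stated.

*The small balls.* By the Borel–Cantelli lemma, almost every $z$ lies in a cell $C_j$ of stage $j$ for all large $j$. Fix such a $z$ and a large $j$. We claim that

$$\rho(z,y)=a_{j+1}\qquad\text{for all } y\in H(C_j). \tag{4}$$

The Euclidean term and the terms of index $i<j$ are at most $a_{j+1}$, by (3). The term of index $j$ vanishes. The next two terms equal $a_{j+1}$ and $a_{j+2}$, since $\Phi_{j+1}(y)$ and $\Phi_{j+2}(y)$ are zero. All later terms are at most $2a_{j+3}=\frac89a_{j+1}$. This proves (4).

Let $B_j=B(z,a_{j+1})$. Any cell of stage $j+2$ other than $C_{j+2}$ is at distance at least $2a_{j+2}=\frac43a_{j+1}$ from $z$. Any hub of stage $j$ or $j+1$ other than $H(C_j)$ and $H(C_{j+1})$ is at distance at least $2a_{j+1}$. Hence

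$$B_j\subset H(C_j)\cup H(C_{j+1})\cup C_{j+2}\cup J_{j+2}.$$

Suppose $\mu(B_{j+1})\le\alpha\le\mu(B_j)$. By (4), $K_\alpha(z)$ consists, up to null sets, of three parts: $H(C_{j+1})\times[0,1]$; a set $H(C_j)\times[0,\theta]$ with $0\le\theta\le1$; and a remainder of measure at most $2\gamma_{j+2}\le2^{-j-1}\alpha$. On either hub the mean of $\eta$ is within $2^{1-j}$ of $\varphi(z)$. So $|A(z,\alpha)-\varphi(z)|\le2^{2-j}$.

Since $0<\mu(B_j)\to0$, these ranges cover all small $\alpha$. Lemma 1 now gives the assertion about $\hat\eta$. ∎

**Corollary 3.** *Let $F$ and $G$ have no atoms, and fix an admissible $k$.*

(a) *The estimate is consistent under every compatible metric if and only if $\eta$ has a version whose restriction to the support of $\mu$ is continuous almost everywhere.*

(b) *On the set $\Delta=\{\eta_*<\tau<\eta^*\}$, any prescribed measurable decision is the limit in probability of rule* (1) *under some compatible metric.*

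(c) *For all but countably many $c$, rule* (1) *is consistent with $L(c)$ under every compatible metric if and only if $\mu(\Delta)=0$.*

**Proof.** By semicontinuity, the condition in (a) is equivalent to $\eta_*=\eta^*$ almost everywhere. Apply (2) and Theorem 2.

For (b), take $\varphi=\eta^*$ where the decision is to be $F$, and $\varphi=\eta_*$ elsewhere.

For (c), discard those $c$ for which one of $\eta,\eta_*,\eta^*$ equals $\tau$ with positive probability. If $\mu(\Delta)=0$, the interval $[\eta_*,\eta^*]$ lies strictly on one side of $\tau$ almost everywhere, and (2) applies. If $\mu(\Delta)>0$, use (b) to reverse $L(c)$ on $\Delta$. ∎

**Remarks.** (1) Theorem 2 resembles Riemann's rearrangement theorem. Unless the limit is independent of the order in which points are taken, it can be made anything that (2) allows. The statement applies also to ordinary averages over closed balls, since these are among the $A(z,\alpha)$.

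(2) In the opposite direction, Fremlin [12] showed that a given measure always admits a compatible metric for which the density theorem holds.

## 4. Nearly Euclidean metrics and their inconsistency

The metrics of Section 3 may stretch short distances enormously. We now ask how much stretching is needed. From here on the sample space is $[0,1]$.

**Definition 3.** A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(t)\ge t$. The class $\mathcal M(\omega)$ consists of the metrics satisfying

$$|x-y|\le\rho(x,y)\le\omega(|x-y|).$$

A dyadic interval $Q$ of length $|Q|=2^{-j}$ has *level* $j$. Two intervals *overlap* if their interiors meet. The numbers $\Lambda_j=2^j\omega(2^{-j})$ are nondecreasing, by concavity.

We shall take $F$ and $G$ uniform on a set $\Gamma$ of measure $1/2$ and on its complement, so that $\mu=\lambda$ and $\eta=1_\Gamma$. We call these two sets the *classes*. The first lemma mixes them at every scale.

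**Lemma 4.** *Let $b(j)\to\infty$. There is a Borel set $\Gamma$ of measure $1/2$ such that, for all large $j$, each class has measure greater than $2^{-b(j)}|Q|$ in the middle half of every dyadic interval $Q$ of level $j$.*

**Proof.** Choose integers $n_1\ge1$ and $n_{q+1}\ge n_q+q$ so large that $b(j)>q+3$ whenever $j+2>n_q$. Let block $q$ of $x$ consist of its binary digits in places $n_q+1,\dots,n_q+q$. For almost every $x$, only finitely many blocks consist entirely of zeros. Put $x\in\Gamma$ if their number plus the first digit is even. Then $\lambda(\Gamma)=1/2$.

For large $j$, let $q$ be least with $n_q\ge j+2$, so that $b(j)>q+2$. Conditionally on all digits outside block $q$, each class has probability at least $2^{-q}$. Each class therefore has measure at least $2^{-q-2}|Q|$ in the second quarter of $Q$. ∎

To pull adjacent intervals apart we need steep functions. Wherever such a function varies, it interferes with the construction at finer scales. The next lemma confines its variation to a very small set.

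**Lemma 5.** *Let $C\subset Q$ be dyadic intervals of levels $j+s$ and $j$, with $2^{s+4}\le\Lambda_j$. There is a function $\psi_C$ with values in $[0,|Q|]$ such that:*

(a) *$|\psi_C(x)-\psi_C(y)|\le\omega(|x-y|)$;*

(b) *$\psi_C$ vanishes outside the interior of $C$, and equals $|Q|$ on $C$ except within $4|Q|/\Lambda_j$ of its ends; in particular it equals $|Q|$ on the middle half of $C$;*

(c) *$\psi_C$ is nonconstant on at most $4+32|Q|/\omega(t)$ of the dyadic intervals of any given length $t$.*

**Proof.** Define $t_i$ by $\omega(t_i)=2^{2-i}|Q|$ for $i\ge0$. Concavity gives $t_0\le4|Q|/\Lambda_j\le|C|/4$ and $t_{i+1}\le t_i/2$. Starting from $[0,t_0]$, repeatedly replace each interval of length $t_i$ by its two end intervals of length $t_{i+1}$. Let $\Psi$ be the distribution function of the measure that gives mass $2^{-i}|Q|$ to each interval of generation $i$.

Suppose $t_{i+1}<t\le t_i$. An interval of length $t$ overlaps at most two intervals of generation $i$, so its mass is at most $2^{1-i}|Q|\le\omega(t)$. The intervals of generation $i+1$ together overlap at most $2^{i+2}\le16|Q|/\omega(t)$ intervals of any grid of mesh $t$. For $t>t_0$, the corresponding bounds are $|Q|\le\omega(t)$ and $2$.

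If $C=[x_0,x_1]$, take $\psi_C(x)=\min\{\Psi(x-x_0),\Psi(x_1-x)\}$. ∎

We can now describe the metric. Let $\mathcal Q$ be a family of dyadic intervals whose levels are large enough for Lemma 4. Suppose each $Q\in\mathcal Q$, of level $j$, has a *step* $s(Q)$ with $2^{s(Q)+4}\le\Lambda_j$. The *children* of $Q$ are its dyadic subintervals $C$ of level $j+s(Q)$. In both of our applications a child determines its parent.

Call the class having the larger measure in $Q$ its *majority class*, choosing either in case of equality. By Lemma 4 and outer regularity, the middle half of $Q$ contains an open set $U_Q$ such that

$$\lambda(U_Q)>2^{-b(j)}|Q|,\qquad \lambda(U_Q\cap\text{majority class})\le|C|. \tag{5}$$

This set will be the hub. Put $v_Q(x)=\operatorname{dist}(x,\mathbb R\setminus U_Q)$, which is at most $|Q|/4$, and define

$$u_C=\operatorname{median}\{v_Q,\ \psi_C,\ |Q|-v_Q\},\qquad \rho(x,y)=\max\Bigl\{|x-y|,\ \sup_C|u_C(x)-u_C(y)|\Bigr\}.$$

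The supremum runs over all children of all members of $\mathcal Q$. Outside $U_Q$ we have $u_C=\psi_C$, and on $U_Q$ we have $0<u_C<|Q|$. Moreover,

$$|u_C(x)-u_C(y)|\le\max\{|x-y|,\ |\psi_C(x)-\psi_C(y)|\}. \tag{6}$$

Hence $\rho\in\mathcal M(\omega)$.

We ignore dyadic rational values of $z$. A point $z\in Q$ is *good for $Q$* if:

(G1) $z$ lies in the majority class of $Q$ and outside $U_Q$;

(G2) $\psi_C(z)=|Q|$ for the child $C$ containing $z$;

(G3) $\psi_{C'}$ is constant on $\{z\}\cup U_Q$ whenever the parent of $C'$ strictly contains $Q$.

**Lemma 6.** *Let $z$ be good for an interval $Q$ of level $j$, and let $C$ be the child containing $z$. If $\alpha\le2^{-b(j)}|Q|$, then*

$$|A(z,\alpha)-(1-\eta(z))|\le2|C|/\alpha.$$

**Proof.** We show that

$$U_Q\subset B^\circ(z,|Q|)\subset U_Q\cup C. \tag{7}$$

If $y\notin U_Q\cup C$, then $u_C(y)=0$ while $u_C(z)=|Q|$. This gives the second inclusion.

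For the first, let $y\in U_Q$, so that $|z-y|\le\frac34|Q|$. Consider $|u_{C'}(z)-u_{C'}(y)|$ for a child $C'$ of some $Q'\in\mathcal Q$.

* If $|Q'|<|Q|$, it is at most $|Q|/2$.
* If $Q'=Q$, it is less than $|Q|$, and there are only finitely many such terms.
* Otherwise $Q'$ strictly contains $Q$ or does not overlap it. Then $\psi_{C'}(z)=\psi_{C'}(y)$, and (6) bounds the term by $\frac34|Q|$.

This proves (7). By (5), $K_\alpha(z)$ lies over $U_Q\cup C$, where the class of $z$ has measure at most $2|C|$. ∎

Thus an interval $Q$ misleads the rule when $\alpha$ lies well between $|C|$ and $|Q|$. To mislead it for every small $\alpha$, we stagger the steps. Then, whatever $\alpha$ may be, few points are near the end of a step.

**Theorem 7.** *Let $\omega$ be a modulus with $\omega(t)/(t\log(1/t))\to\infty$ as $t\to0$. There are a metric $\rho\in\mathcal M(\omega)$ and a set $\Gamma\subset[0,1]$ of measure $1/2$ with the following property. If $F$ and $G$ are uniform on $\Gamma$ and its complement, then both probabilities of error of rule* (1) *tend to one, for every admissible $k$ and every $c>0$. Both probabilities of error of $L(c)$ are zero.*

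**Proof.** The hypothesis gives $\Lambda_j/j\to\infty$. Choose a nondecreasing sequence $\ell(j)\to\infty$ of powers of two, growing so slowly that

$$\ell(2j)\le2\ell(j),\qquad \ell(j)/j\to0,\qquad j\,8^{\ell(j)}/\Lambda_j\to0. \tag{8}$$

Apply Lemma 4 with $b(j)=\lceil\sqrt{\ell(j)}\,\rceil$. Take $j_0$ so that, for $j\ge j_0$, the conclusion of that lemma holds, $2\ell(j)\le j$, and $16\cdot4^{\ell(j)}\le\Lambda_j$.

Give the interval $Q=[a2^{-j},(a+1)2^{-j}]$ the step

$$s(Q)=\ell(j)+(a\bmod\ell(j)).$$

Let $\mathcal Q$ consist of the intervals of level $j_0$, their children, their children's children, and so on. Let $\rho$ be the resulting metric.

*Each level is rarely used.* Let $T_j$ be the union of the members of $\mathcal Q$ of level $j$. A child of an interval of level $j$ has level $i<2j$, so $\ell(i)\le2\ell(j)\le2^{s(Q)}$. The number of children is therefore a multiple of $\ell(i)$. It follows that each possible step occupies exactly the fraction $1/\ell(i)$ of $T_i$. The same is true at level $j_0$. Thus, for $i>j_0$,

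$$\lambda(T_i)=\sum_{j:\ \ell(j)\le i-j<2\ell(j)}\frac{\lambda(T_j)}{\ell(j)}.$$

The sets $T_j$ in this sum do not overlap. Indeed, an overlap with $j<j'$ would give $j'\ge j+\ell(j)$, and hence $j'+\ell(j')\ge j+2\ell(j)>i$. Since $\ell(j)\ge\ell(i)/2$ in every term,

$$\lambda(T_i)\le2/\ell(i). \tag{9}$$

*Most points are good.* For large $i$, let $\mathcal P_i$ consist of the members of $\mathcal Q$ of level $j\le i$ whose children have level greater than $i$. These intervals partition $[0,1]$, and their levels satisfy $j>i-2\ell(i)$ and $j>i/2$. We show that, outside a set of measure $o(1)$ as $i\to\infty$, each point is good for its interval $Q\in\mathcal P_i$.

For (G1) this follows from the Lebesgue density theorem and (5). Condition (G2) fails on a fraction at most $8\cdot4^{\ell(j)}/\Lambda_j$ of each $Q$, by Lemma 5(b).

In (G3), only $C'\supset Q$ matters, since the other functions vanish on $Q$. For $C'=Q$, Lemma 5(b) shows that $\psi_Q$ is constant on an interval containing $U_Q$ and all but a fraction $o(1)$ of $Q$.

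If $C'$ strictly contains $Q$, its level $j'$ satisfies $j'+\ell(j')\le j$. Considering $j'\ge j/2$ and $j'<j/2$ separately, we get $j'\le j-\ell(j)/2$. There are at most $2^{j'}$ children of level $j'$, each with a parent of length at most $4^{\ell(j)}2^{-j'}$. By Lemma 5(c), the intervals of level $j$ on which one of the corresponding functions is nonconstant have total length at most

$$\sum_{j_0<j'\le j-\ell(j)/2}2^{j'-j}\Bigl(4+\frac{32\cdot4^{\ell(j)}2^{-j'}}{\omega(2^{-j})}\Bigr)\le8\cdot2^{-\ell(j)/2}+\frac{32\,j\,4^{\ell(j)}}{\Lambda_j}.$$

By (8) this is $o(1/\ell(j))$. The factor $j$ in the last term is the source of the logarithm in the theorem. At most $2\ell(i)$ levels occur in $\mathcal P_i$, each with $\ell(j)\ge\ell(i)/2$. The total exceptional length is therefore $o(1)$.

*Conclusion.* Discard also the sets $T_{i'}$ with $|i'-i|\le b(i)$. By (9), their union has measure at most $4(2b(i)+1)/\ell(i)=o(1)$. Every remaining $z$ is good for an interval $Q$ of level $j<i-b(i)$, whose children have length at most $2^{-i-b(i)-1}$. Lemma 6 gives

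$$|A(z,\alpha)-(1-\eta(z))|\le2^{1-b(i)}\qquad\text{for all }\alpha\in(2^{-i-1},2^{-i}].$$

For admissible $k$, the values $\alpha(z)$ of Lemma 1 lie in a bounded number of these dyadic ranges, whose indices tend to infinity. Hence $\hat\eta(Z)-(1-\eta(Z))\to0$ in probability. Since $F,G\le2\lambda$ and $0<\tau<1$, both probabilities of error tend to one. ∎

If only a particular $k$ is to be defeated, any unbounded distortion is enough.

**Theorem 8.** *Let $\omega$ be a modulus with $\omega(t)/t$ unbounded. There are $\rho\in\mathcal M(\omega)$ and distributions $F,G$, uniform on complementary sets, such that for $m=n$ and $k=\lfloor\sqrt n\rfloor$ both probabilities of error of* (1) *tend to one along a subsequence.*

**Proof.** Choose integers $b(j)\to\infty$ with $4^{b(j)}/\Lambda_j\to0$, and apply Lemma 4. Let $\mathcal Q$ consist of all intervals of levels $j_1<j_2<\cdots$, with steps $2b(j_\nu)$. The levels are chosen successively, with $j_1$ large and $j_{\nu+1}>j_\nu+2b(j_\nu)$.

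When $j_\nu$ is chosen, only finitely many functions $\psi_C$ have been defined. By Lemma 5(c), the intervals of level $j$ on which one of them is nonconstant have total length $O(2^{-j}+1/\Lambda_j)$. Take $j_\nu$ so large that this is below $1/\nu$. Conditions (G1) and (G2) are handled as before. So all points outside a set of measure $o(1)$ are good for their interval of level $j_\nu$.

At $\alpha_\nu=2^{-j_\nu-b(j_\nu)}$, the bound of Lemma 6 is $2^{1-b(j_\nu)}$, which tends to zero. For $m=n=(2\alpha_\nu)^{-2}$, Lemma 1 applies with $\alpha=\alpha_\nu$. ∎

## 5. Consistency for log-Lipschitz metrics

It remains to show that the logarithm in Theorem 7 cannot be avoided. We cannot appeal to the differentiation theorem, because by (7) it fails for the metrics of Theorem 8. We shall instead find values of $\alpha$ at which most balls satisfy a doubling condition.

Fix $\rho\in\mathcal M(\omega)$ and put

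$$V(x,r)=\lambda(B(x,r)),\qquad R(x,r)=V(x,4r)/V(x,r).$$

Note that $0<V(x,r)\le2r$. In this section $r$ ranges over the powers of two not exceeding $1/2$.

The idea of the next lemma is that a sudden drop in the measure of a ball uses up length. Drops at different scales use up different parts of the interval, and the total length visible at resolution $t$ is at most about $\omega(t)/t$.

**Lemma 9.** *Let $0<t\le1$, $\delta=\omega(t)$ and $\Lambda=\omega(t)/t$. For every $\theta\ge800$,*

$$\sum_{r\ge16\delta}\lambda\{x:R(x,r)>\theta\}\le\frac{512\,\Lambda}{\theta}.$$

**Proof.** Concavity gives $\rho(x,y)\le\delta+\Lambda|x-y|$. Split the radii $r\ge16\delta$ into four groups, so that distinct radii in a group differ by a factor of at least $16$. Fix one group and a number $a\in\{1,2,4,\dots\}$. For $r$ and $r'$ in that group, define

$$P_r=\{x:\ R(x,r)>\theta,\ \ 4r/a<V(x,4r)\le8r/a\},$$

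$$O_r=\bigcup_{x\in P_r}B^\circ(x,r/4),\qquad W_r=O_r\setminus\bigcup_{r'<r}O_{r'}.$$

The sets $W_r$ are disjoint, and $V(x,r)\le8r/(a\theta)$ for $x\in P_r$. We claim that

$$\lambda\bigl(W_r\cap B^\circ(x,r/4)\bigr)\ge\frac r{8\Lambda}\qquad\text{for } x\in P_r. \tag{10}$$

Consider the balls $B(x',4r')$ with $r'<r$ and $x'\in P_{r'}$ that meet $B(x,r/4)$. Each lies in $B(x,r)$, since $8r'\le r/2$, and each has measure greater than $4r'/a$. Select from them a maximal disjoint family $B(x_l,4r_l)$, $l=1,\dots,h$, taking the largest radii first. Comparing measures gives

$$\sum_l r_l\le2r/\theta.$$

The balls $B_l=B(x_l,12r_l)$ cover all the balls considered. Hence every point of $B^\circ(x,r/4)$ outside the $B_l$ belongs to $W_r$.

One end of $[0,1]$ is at distance at least $1/2$ from $x$. Moving toward that end, let $y$ be the first point with $\rho(x,y)=r/4$, and let $I$ be the interval between $x$ and $y$. Travel along $I$ from $x$ to $y$ as follows. On reaching a point of a ball $B_l$ not yet used, jump to the last point of $I$ in that ball, and regard the ball as used.

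Each ball causes at most one jump, of $\rho$-length at most $24r_l$. There are at most $h+1$ stretches traversed without jumping. Their interiors are disjoint and avoid every $B_l$, so they lie in $W_r\cap B^\circ(x,r/4)$. If $w$ is their total Euclidean length, the triangle inequality gives

$$\frac r4\le24\sum_l r_l+(h+1)\delta+\Lambda w\le25\sum_l r_l+\delta+\Lambda w\le\frac{50r}\theta+\frac r{16}+\Lambda w.$$

Since $\theta\ge800$, this proves (10).

Now take a maximal set of points of $P_r$ at mutual distances greater than $r$, and let $\nu$ be their number. Their balls of radius $r$ cover $P_r$, so $\lambda(P_r)\le8\nu r/(a\theta)$. Their balls of radius $r/4$ are disjoint, so $\lambda(W_r)\ge\nu r/(8\Lambda)$. Thus

$$\lambda(P_r)\le\frac{64\Lambda}{a\theta}\,\lambda(W_r).$$

As $a$ varies, the sets $P_r$ cover $\{R(\cdot,r)>\theta\}$. Summing over $r$, over $a$ and over the four groups proves the lemma. ∎

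The rule controls the probability of a neighborhood rather than its radius, so we change variables. Let $\alpha_*=\inf_xV(x,1)$, which is positive. For $\alpha<\alpha_*$, let $r(x,\alpha)$ be the dyadic radius with

$$V(x,r)\le\alpha<V(x,2r).$$

Then $r(x,\alpha)>\alpha/4$, and $r(x,\alpha)\to0$ as $\alpha\to0$. Put

$$d(\alpha)=\int_0^1R\bigl(x,r(x,\alpha)\bigr)^{1/2}\,dx\quad\text{for }\alpha<\alpha_*,\qquad d(\alpha)=1\quad\text{for }\alpha\ge\alpha_*.$$

**Lemma 10.** *Let $k$ be admissible, and let $\beta=\beta(m,n)$ satisfy $\beta\le k/(m+n)\le2\beta$. Suppose that $d(2^u\beta)$ stays bounded as $m,n\to\infty$, for each integer $u\ge0$. Then the estimate is consistent for every pair of Lebesgue densities on $[0,1]$.*

**Proof.** We first recall the standard argument for differentiation along doubling balls (compare [13]). For $h\in L^1$ and $\theta<\infty$, almost every $x$ satisfies

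$$\frac1{V(x,r)}\int_{B(x,2r)}|h-h(x)|\,d\lambda\to0\quad\text{as } r\to0 \text{ through radii with } R(x,r)\le\theta. \tag{11}$$

This is immediate for continuous $h$. Let $h^\#(x)$ be the supremum of $V(x,r)^{-1}\int_{B(x,2r)}|h|$ over the same radii. For each point where $h^\#>s$, take a ball $B(x,2r)$ witnessing this. Select a maximal disjoint family of these balls, largest radii first. The corresponding balls $B(x,4r)$ cover $\{h^\#>s\}$, so this set has measure at most $\theta\|h\|_1/s$. Subtracting a continuous function from $h$ leaves the upper limit in (11) unchanged, and that upper limit is at most $h^\#+\theta|h|$. Approximation in $L^1$ now proves (11).

Fix $u$, and put $B_z=B(z,2r(z,2^u\beta))$. By Markov's inequality, $R(z,r(z,2^u\beta))\le\theta$ outside a set of measure $O(\theta^{-1/2})$. Together with (11), this shows that

$$e(z)=\frac1\beta\int_{B_z}\bigl(|f-f(z)|+|g-g(z)|\bigr)\,d\lambda$$

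tends to zero in $\lambda$-measure, and therefore in $\mu$-measure.

Write $q=(f+g)/2$. Since $\lambda(B_z)>2^u\beta$, we have $\mu(B_z)\ge\beta(2^uq(z)-e(z))$. The number $\alpha$ of Lemma 1 lies in $[\beta/2,2\kappa\beta]$. So if $2^uq(z)>2\kappa+1$ and $e(z)<1$, then $K_\alpha(z)$ lies over $B_z$. The identity

$$(\eta-\eta(z))(f+g)=(1-\eta(z))(f-f(z))-\eta(z)(g-g(z))$$

then gives $|A(z,\alpha)-\eta(z)|\le e(z)$. Finally, $\mu\{2^uq>2\kappa+1\}\to1$ as $u\to\infty$, and Lemma 1 completes the proof. ∎

**Theorem 11.** *Let $\omega$ be a modulus and let $\rho\in\mathcal M(\omega)$.*

(a) *If $\liminf_{t\to0}\omega(t)/(t\log(1/t))<\infty$, there is an admissible $k$, depending only on $\rho$, for which the estimate is consistent for every pair of Lebesgue densities on $[0,1]$.*

(b) *If $\omega(t)/t$ is bounded, every admissible $k$ has this property.*

**Proof.** Part (b) is the classical doubling case. The function $R$ is bounded, and Lemma 10 applies with $\beta=k/(m+n)$.

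For (a), let $t\to0$ along a sequence on which $\Lambda=\omega(t)/t=O(\log(1/t))$, and put $\alpha_0=\sqrt t$. Eventually $\alpha_0/4\ge16\,\omega(t)$, so Lemma 9 covers all the radii $r(x,\alpha)$ with $\alpha\ge\alpha_0$.

For given $x$ and $r$, the set of $\alpha$ with $r(x,\alpha)=r$ has measure at most $\log R(x,r)$ with respect to $d\alpha/\alpha$. Therefore

$$\int_{\alpha_0}^1d(\alpha)\frac{d\alpha}\alpha\le\sqrt{800}\,\log\frac1{\alpha_0}+\sum_{r>\alpha_0/4}\ \int_{R(x,r)>800}R(x,r)^{1/2}\log R(x,r)\,dx.$$

Split the values of $R$ into ranges $(\theta,2\theta]$ with $\theta=800\cdot2^i$, $i\ge0$. By Lemma 9, the last sum is at most

$$\sum_\theta(2\theta)^{1/2}\log(2\theta)\,\frac{512\Lambda}\theta=O(\Lambda)=O\Bigl(\log\frac1{\alpha_0}\Bigr).$$

The measure $d\alpha/\alpha$ is invariant under dilation, and $d(\alpha)=1$ for $\alpha\ge1$. It follows that

$$\int_{\alpha_0}^{\sqrt{\alpha_0}}\ \sum_{u\ge0}2^{-u}d(2^u\alpha)\,\frac{d\alpha}\alpha=O\Bigl(\log\frac1{\alpha_0}\Bigr).$$

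The range of integration has measure $\frac12\log(1/\alpha_0)$. It therefore contains a point at which the sum over $u$ is bounded by a constant $C_0$ independent of $t$. We obtain a sequence $\beta_\nu\downarrow0$ with $d(2^u\beta_\nu)\le C_02^u$ for all $u$ and $\nu$.

For large $m+n$, let $\beta$ be the smallest $\beta_\nu$ that is at least $(m+n)^{-1/2}$, and put $k=\lceil\beta(m+n)\rceil$. This $k$ is admissible, and Lemma 10 applies. ∎

The hypotheses of Theorems 7 and 11(a) are complementary, as are those of Theorems 8 and 11(b). For densities on the interval, the outcome is as follows. If the metric stretches each distance $t$ by a bounded factor, every admissible number of neighbors may be used. If the factor is of order $\log(1/t)$, a suitable number still exists, although $\lfloor\sqrt n\rfloor$ may fail. If the factor is allowed to be of any larger order, there are a metric and two perfectly separable populations for which the rule is wrong with probability tending to one, whichever admissible number is used.
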